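\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\MM}{\mathbb M}
\newcommand{\Ef}{\mathsf E}
\newcommand{\nn}{\mathsf n}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\etab}{\overline\eta}
\newcommand{\thetab}{\overline\theta}
\newcommand{\rhob}{\overline\rho}

\title{Sharp error asymptotics and universal tail exponents for quantum filters with small measurement imperfections}
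\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the error that a quantum filter makes when its detectors are slightly imperfect. The system is finite dimensional and obeys a jump-diffusion stochastic master equation with losses, dark counts, cross-talk and unobserved decoherence of size $\eps$. We assume that the ideal trajectory purifies and that the master equation has an attracting stationary state for $\eps>0$. The stationary mean infidelity of the best pure-state estimate is then $(A+o(1))\,\eps\log(1/\eps)$, where $A\ge0$ is expressed through the limit of the fidelity submartingale after a single fault. If the jump operators are invertible, the mean infidelity divided by $\eps$ converges to the time integral of one minus this submartingale. The integral is finite for irreducible diffusive models. Under a further controllability condition, and for non-trivial imperfections, the probability that the infidelity exceeds $x\in[\eps,x_0]$ is of exact order $(\eps/x)^\kappa$. The exponent does not depend on the dimension or on the coefficients: it is $2$ for complex models and $3/2$ for real ones.
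\end{abstract}

\section{Introduction}

The state of a continuously observed quantum system, conditioned on the measurement record, solves a Stochastic Master Equation (SME) and is called the quantum filter~\cite{Davies,Belavkin,BG,WM}. With perfect detectors, pure states remain pure, and mixed states become pure unless there is a dark subspace~\cite{MK,BFPP}. Real detectors miss events, fire spontaneously and confuse channels. Amini, Pellegrini and Rouchon~\cite{APR} derived the SME that accounts for these defects:
\begin{multline}\label{eq:SME}
d\rho_t=\Lc_\eps(\rho_t)\,dt+\sum_\nu\sqrt{\etab_\nu}\Big(V_\nu\rho_t+\rho_tV_\nu^\dag-\Tr\big((V_\nu+V_\nu^\dag)\rho_t\big)\rho_t\Big)dW_\nu\\
+\sum_\mu\Big(\frac{\Jc_\mu(\rho_{t-})}{\Tr\Jc_\mu(\rho_{t-})}-\rho_{t-}\Big)\big(dN_\mu-\Tr\Jc_\mu(\rho_t)\,dt\big).
\end{multline}
Here $\Lc_\eps$ is a Lindblad generator, the $W_\nu$ are Wiener processes, and $N_\mu$ counts with intensity $\Tr\Jc_\mu(\rho_t)$, where $\Jc_\mu(\rho)=\thetab_\mu\rho+\sum_{\mu'}\etab_{\mu,\mu'}V_{\mu'}\rho V_{\mu'}^\dag$. Extending~\cite{Rouchon}, they proved that the fidelity between $\rho_t$ and a wrongly initialized filter is a submartingale. The forgetting of the initial condition is studied further in~\cite{vH,ABBP,BAGG}.

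A filter that has forgotten its initial condition still makes an error, because the imperfections keep hiding information. This paper determines that error when the imperfections have a small size $\eps$. We measure it by
$$
u(\rho)=1-\max_{\|\psi\|=1}\langle\psi|\rho|\psi\rangle ,
$$
the infidelity of the best pure-state estimate. We work in finite dimension and assume that the ideal trajectory purifies and that $\Lc_\eps$ has an attracting stationary state for $\eps>0$. The filter then has a unique stationary law $\Pi_\eps$, and we put $\Ec(\eps)=\int u\,d\Pi_\eps$.

The mean error is governed by the submartingale of~\cite{APR}. Let one fault, such as a missed photon or a dark count, occur in the stationary ideal experiment. Let $F_t$ be the fidelity, a time $t$ later, between the true state and the ideal filter that ignores the fault. Let $D$ be the exponential rate at which the record refutes this filter, and let $\MM$ denote the average over faults, weighted by their rates. Theorem~\ref{thm:log} states that
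$$
\lim_{\eps\to0}\frac{\Ec(\eps)}{\eps\log(1/\eps)}=A:=\MM\Big[\frac{1-F_\infty}{D}\Big]<\infty .
$$
Theorem~\ref{thm:lin} applies when the ideal filter never meets a record of zero likelihood, for instance when the jump operators are invertible. It gives the Green--Kubo type formula
$$
\lim_{\eps\to0}\frac{\Ec(\eps)}{\eps}=B:=\int_0^\infty\MM[1-F_t]\,dt\in[0,\infty],
$$
together with an algebraic condition for $B<\infty$. This condition holds for every irreducible diffusive model that purifies.

Theorem~\ref{thm:tail} concerns large errors. One always has $\Pi_\eps(u>x)\le C\eps/x$, and the exponent $1$ cannot be improved when $A>0$. Suppose now that the jump operators are invertible, that the diffusive part of the ideal dynamics is controllable on $SL(N,\FF)$, and that some fault is non-trivial. Then, for $\eps\le x\le x_0$,
$$
c\,(\eps/x)^\kappa\le\Pi_\eps(u>x)\le C\,(\eps/x)^\kappa,\qquad
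\kappa=\begin{cases}3/2&\text{if }\FF=\RR,\\ 2&\text{if }\FF=\CC.\end{cases}
$$
The exponent depends neither on the dimension, nor on the Hamiltonian, nor on the measurement strength, nor on the type of imperfection. With one homodyne channel, almost every model has $\kappa=2$. Such a filter is macroscopically uncertain only during a fraction of time of order $\eps^2$, although faults occur at rate $\eps$.

The closest earlier result is classical. Khasminskii and Zeitouni~\cite{KZ} found the $\eps\log(1/\eps)$ law for a slowly switching Markov chain observed in noise, and Golubev~\cite{Golubev} treated the square loss. Theorem~\ref{thm:log} reduces to a formula of this kind for non-demolition measurements. In the quantum setting, the effect of inefficiency on purity has been computed for particular models, such as the isotropically monitored qubit~\cite{RCMW}, qubits under purifying feedback~\cite{LWLM} and Gaussian oscillators~\cite{SMG}. We know of no earlier general formula for $A$ or $B$, and of no earlier identification of the exponents $3/2$ and $2$.

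The proofs of Theorems~\ref{thm:log} and~\ref{thm:lin} expand the filter in the number of faults over a window of length $O(\log(1/\eps))$. They use the exterior square estimate of~\cite{BFPP}. Power tails are familiar for random affine recursions~\cite{Kesten,Goldie} and near invariant manifolds of diffusions~\cite{BS}. There the exponent is the zero of a moment Lyapunov function and usually varies with the coefficients. Here it is fixed by an explicit harmonic function of degree $\kappa$. This function comes from a Radon transform, as in the functional equation of spherical functions~\cite{Helgason}.

Section~\ref{sec:perfect} treats perfect measurements: it analyzes the recovery from a wrong pure state and constructs the harmonic function. Section~\ref{sec:imperfect} introduces the imperfections, then states and proves the three theorems. Section~\ref{sec:conclusion} lists some remaining questions.

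\section{Perfect measurements}\label{sec:perfect}

\subsection{Continuous-time filters}

The Hilbert space is $\CC^N$, with $2\le N<\infty$. The counters are indexed by $\mu\in\{1,\dots,m_P\}$, the diffusive channels by $\nu\in\{m_P+1,\dots,m_P+m_W\}$, and $\xi$ runs over both sets. Given $H=H^\dag$ and matrices $V_\xi$, put
$$
\Lc_0(\rho)=-i[H,\rho]+\sum_\xi\Big(V_\xi\rho V_\xi^\dag-\tfrac12\{V_\xi^\dag V_\xi,\rho\}\Big),\qquad
G=-iH-\tfrac12\sum_\xi V_\xi^\dag V_\xi-\tfrac12\sum_\nu V_\nu^2 .
$$
Under the reference measure $\mathbb Q$, the records $y_\nu$ and $N_\mu$ are independent Wiener processes and unit Poisson processes. The propagator $K_{t,r}$ solves the Stratonovich equation
\begin{equation}\label{eq:K}
dK_{t,r}=\Big(\big(G+\tfrac{m_P}2\big)dt+\sum_\nu V_\nu\circ dy_\nu+\sum_\mu(V_\mu-I)\,dN_\mu\Big)K_{t-,r},\qquad K_{r,r}=I .
\end{equation}
It depends on the increments of the record in $(r,t]$, and we write $K_t=K_{t,0}$. The following facts are standard~\cite{BB,BG}. One has $\EQ K_t^\dag K_t=I$. For the initial state $\rho$, the record has a law $\PP_\rho$ with density $\Tr(K_t\rho K_t^\dag)$ up to time $t$, and the filter $\rho_t$ is the normalization of $K_t\rho K_t^\dag$. We write $\PP_\phi$ when $\rho=\phi\phi^\dag$.

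Between clicks, $K_{t,r}$ is the flow of a linear diffusion. Conditioning on the click times shows that
\begin{equation}\label{eq:moments}
\sup_{0\le r\le t\le1}\|K_{t,r}\|\ \text{ has all moments under }\mathbb Q .
\end{equation}
The same holds for $K_{t,r}^{-1}$ if the $V_\mu$ are invertible.

We extend $u$ to matrices $X\ge0$ by $u(X)=\Tr X-\lambda_{\max}(X)=\min_P\Tr\big((I-P)X\big)$, the minimum being over rank one projectors. Thus $u$ is homogeneous and Lipschitz, and
\begin{equation}\label{eq:u}
u(X)\le u(X+Y)\le u(X)+\Tr Y\qquad(X,Y\ge0).
\end{equation}
The projector on a vector $v\ne0$ is $P_v$. Positive constants $c,C$ may depend on the model, but never on $\eps$ or on the initial state. Our first standing assumption is the following.

\medskip\noindent\textbf{(P)} For $\rho_0=I/N$, the ideal filter satisfies $\EE\,u(\rho_t)\to0$ as $t\to\infty$.\medskip

By~\cite{MK,BFPP}, (P) holds if and only if there is no dark subspace, that is, no subspace of dimension at least $2$ on which all the $K_t^\dag K_t$ almost surely compress to scalars.

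Let $s_1\ge s_2$ be the two largest singular values of $K_t$. Then $\EQ s_1^2\le N$, and (P) gives $\EQ s_2^2\le\EQ u(K_tK_t^\dag)\to0$. The function $\EQ s_1s_2=\EQ\|\wedge^2K_t\|$ therefore tends to zero. It is submultiplicative in $t$, so that, as in~\cite{BFPP},
\begin{equation}\label{eq:wedge}
\EQ\|\wedge^2K_t\|\le Ce^{-ct}.
\end{equation}

\subsection{Recovery from a wrong pure state}

Let $\phi$ be a unit vector, the true state, and let $\chi$ be any vector, the guess. Put
$$
\phi_t=K_t\phi,\qquad\chi_t=K_t\chi,\qquad
F_t=\frac{|\langle\chi_t,\phi_t\rangle|^2}{\|\chi_t\|^2\|\phi_t\|^2},\qquad
r_t=\frac{\|\chi_t\|^2}{\|\phi_t\|^2},
$$
with the convention $F_t=1$ when $\chi_t=0$.

Let $\Oc$ be the smallest space of matrices that contains $I$ and is stable under the maps
$$
O\mapsto G^\dag O+OG,\qquad O\mapsto V_\nu^\dag O+OV_\nu,\qquad O\mapsto V_\mu^\dag OV_\mu .
$$
This is the observable space of~\cite{vH}. We call two nonzero vectors a \emph{locked pair} if $\langle\chi|O|\phi\rangle=0$ for all $O\in\Oc$. The model is \emph{irreducible} if no proper nonzero subspace is invariant under $G$ and all the $V_\xi$.

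\begin{pr}\label{pr:recovery}
Assume {\rm(P)}.
\begin{enumerate}
\item[(i)] Under $\PP_\phi$, the process $F_t$ is a submartingale. Let $F_\infty$ be its limit.
\item[(ii)] Under $\PP_\phi$, $-t^{-1}\log r_t$ converges in probability to a random variable $D\in[0,\infty]$. Almost surely on $\{F_\infty<1\}$ one has $D\ge c$, with $c$ as in~\eqref{eq:wedge}.
\item[(iii)] If there is no locked pair, then $\EE_\phi(1-F_t)\le Ce^{-ct}$ for all $\phi,\chi$.
\item[(iv)] If $m_P=0$ and the model is irreducible, there is no locked pair.
\end{enumerate}
\end{pr}

\begin{proof}
(i) This is the pure-state case of the submartingale property in~\cite{APR}. We prove it with our convention. Let $q(\phi,\chi)=\|(I-P_\chi)\phi\|^2$ if $\chi\ne0$, and $q(\phi,0)=0$. Then $1-F_t=q(\phi_t,\chi_t)/\|\phi_t\|^2$. For $\chi\neq0$ and $\phi'=(I-P_\chi)\phi$ we have
\begin{equation}\label{eq:q}
q(K\phi,K\chi)=q(K\phi',K\chi)\le\|K\phi'\|^2 .
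\end{equation}
Hence $\EQ\,q(\phi_t,\chi_t)\le q(\phi,\chi)$, and the Markov property gives (i).

(ii) The record shifted by $k$ has law $\PP_{\rho_{(k)}}$, where $\rho_{(k)}=e^{k\Lc_0}(\phi\phi^\dag)$. Let $\rho_*$ be the Ces\`aro limit of the $\rho_{(k)}$, $k\in\mathbb N$. Under $\PP_{\rho_*}$ the record is invariant under the unit shift, and $\log^+\|K_1\|$ is integrable. The multiplicative ergodic theorem for possibly singular matrices~\cite{Ruelle} gives a set $\Omega_0$ of full $\PP_{\rho_*}$-measure on which
\begin{equation}\label{eq:MET}
\lim_{n\to\infty}n^{-1}\log\|K_nv\|\ \text{ exists in }[-\infty,\infty)\text{ for every }v .
\end{equation}
Property~\eqref{eq:MET} holds for a record as soon as it holds for one of its integer shifts. So it fails with $\PP_\phi$-probability at most $\PP_{\rho_{(k)}}(\Omega_0^c)$, for every $k$. Averaging over $k$ and using the linearity of $\rho\mapsto\PP_\rho$, we see that this probability is zero.

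Under $\PP_\phi$, both $\|\phi_t\|^{-2}$ and $r_t$ are nonnegative supermartingales, hence almost surely bounded. Therefore $D=-\lim n^{-1}\log r_n$ exists in $[0,\infty]$. For $n\le t\le n+1$, Markov's inequality gives $r_{n+1}/n\le r_t\le nr_n$ with probability at least $1-2/n$. This yields convergence in probability along real times. Finally,
$$
\EE_\phi\sqrt{(1-F_n)r_n}\le\EQ\|\phi_n\wedge\chi_n\|\le C\|\chi\|e^{-cn}.
$$
So almost surely $(1-F_n)r_n\le e^{-cn}$ for large $n$, and $D\ge c$ when $F_\infty<1$.

(iii) Let $\gamma_t$ be the supremum of $\EQ\,q(\phi_t,\chi_t)$ over orthonormal pairs. By~\eqref{eq:q}, $\gamma_t\le1$ and $\EQ\,q(\phi_t,\chi_t)\le\gamma_t\,q(\phi,\chi)$ for all pairs. Hence $\gamma_t$ is submultiplicative, and it suffices to find $t$ with $\gamma_t<1$. For an orthonormal pair, the Cauchy--Schwarz inequality gives
$$
\EQ\,q(\phi_t,\chi_t)\le1-\big(\EQ|\langle\chi_t,\phi_t\rangle|\big)^2 .
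$$
The last expectation is continuous in the pair. It is nondecreasing in $t$, because $\langle\chi_t,\phi_t\rangle$ is a $\mathbb Q$-martingale.

Suppose that it vanishes for all $t$. The matrices $O$ for which $\langle\chi_t|O|\phi_t\rangle$ vanishes identically then form a space containing $I$. In It\^o's formula for such an $O$, the Brownian, jump and drift terms vanish separately. So this space contains $\Oc$, and the pair is locked. If no pair is locked, compactness gives a time $t$ with $\gamma_t<1$.

(iv) Let $\Gamma$ be the connected Lie group generated by the real one-parameter groups $e^{sG}$ and $e^{sV_\nu}$. The space $\Oc$ is stable under $O\mapsto g^\dag Og$ for $g$ in the closure of $\Gamma$, and this closure contains $K_t$. Thus $K_t^\dag K_t\in\Oc$. By (P) there are realizations with $s_2/s_1\to0$, so $\Oc$ contains a rank one matrix $ww^\dag$.

If $(\phi,\chi)$ is locked, then $\overline{\langle w,g\chi\rangle}\langle w,g\phi\rangle=0$ for all $g\in\Gamma$. Both factors are real analytic on $\Gamma$, so one of them vanishes identically. The span of $\Gamma\chi$ or of $\Gamma\phi$ is then a proper invariant subspace.
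\end{proof}

\subsection{A harmonic function of degree $\kappa$}

Let $\FF=\RR$ or $\CC$, and put $\beta=\dim_\RR\FF$ and $\kappa=1+\beta/2$. The following condition is used only for the tail exponents.

\medskip\noindent\textbf{(C$_\FF$)} The matrices $iH$ and $V_\xi$ have entries in $\FF$, and the $V_\mu$ are invertible. Up to scalar factors, the finite products of matrices $\exp\big(t(G+\sum_\nu c_\nu V_\nu)\big)$, with $t\ge0$ and $c_\nu\in\RR$, are dense in $SL(N,\FF)$.\medskip

By the support theorem~\cite{SV}, applied on the event that no click occurs, each such product lies up to a scalar in the support of some $K_t$. In particular, (C$_\FF$) excludes dark subspaces and invariant subspaces.

\begin{rk}\label{rk:generic}
With one diffusive channel $V$ and no counter, (C$_\CC$) holds for almost every $(H,V)$. We recall the argument of Jurdjevic and Kupka~\cite{JK}. The matrices $Y$ such that $e^{tY}$ lies in the closure of the semigroup for all $t\ge0$ form a closed convex cone. It contains $G$ and $\pm V$, and it is stable under conjugation by $e^{sV}$.

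For almost every $(H,V)$, the matrix $V$ is diagonalizable, the differences $v_i-v_k$ ($i\ne k$) of its eigenvalues have distinct real parts and nonzero imaginary parts, and $G_{ik}\ne0$ in its eigenbasis. Normalize $e^{sV}Ge^{-sV}=\sum e^{s(v_i-v_k)}G_{ik}E_{ik}$ and let $s\to\pm\infty$. This shows that the cone contains the line $\CC E_{ik}$ of the dominant term. Subtracting that term and repeating, we obtain all the lines $\CC E_{ik}$, $i\neq k$, and they generate $SL(N,\CC)$.
\end{rk}

For a function $p$ on the projective space of $\FF^N$, a vector $v\ne0$ and a matrix $Y\ge0$ over $\FF$, define
\begin{equation}\label{eq:h}
h(v,Y)=\|v\|^{-\beta}\int_{w\perp v,\ \|w\|=1}\langle w|Y|w\rangle^\kappa\,p(w)\,dw ,
\end{equation}
where $dw$ is the uniform probability on the unit sphere of $v^\perp\subset\FF^N$.

\begin{pr}\label{pr:harmonic}
Under {\rm(C$_\FF$)} there is a smooth function $p>0$ such that, for all $t$, $v$ and $Y$,
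\begin{equation}\label{eq:harmonic}
\EQ\,h(K_tv,K_tYK_t^\dag)=h(v,Y).
\end{equation}
\end{pr}

\begin{proof}
\emph{An invariant measure.} We identify functions on projective space with functions on $\FF^N$ satisfying $f(zw)=|z|^2f(w)$ for $z\in\FF$. The operators $S_tf(w)=\EQ f(K_t^\dag w)$ form a semigroup on the continuous functions of this kind. The positive measures $m$ with $\int ww^\dag\,m(dw)=I$ form a nonempty compact convex set. The dual semigroup preserves this set, because $\EQ K_t^\dag K_t=I$. By the Markov--Kakutani theorem, one of these measures satisfies $m(S_tf)=m(f)$ for all $t$ and $f$.

\emph{Smoothness.} Let $\partial_\nu f(w)=\frac{d}{ds}f(e^{sV_\nu^\dag}w)|_{s=0}$, and define $\partial_0$ in the same way with $G$. On projective space, each of these operators is a vector field plus a multiplication operator. Differentiating the invariance at $t=0$ gives $m(\mathsf Pf+\mathsf Jf)=0$ for smooth $f$, where
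$$
\mathsf P=\partial_0+\tfrac12\sum_\nu\partial_\nu^2,\qquad \mathsf Jf(w)=\sum_\mu f(V_\mu^\dag w).
$$
The real Lie algebra generated by the traceless parts of $G$ and the $V_\nu$ is normalized by a dense subgroup of $SL(N,\FF)$. It is therefore a nonzero ideal of the simple real Lie algebra $\mathfrak{sl}(N,\FF)$, hence the whole algebra. So $\mathsf P$ and its adjoint satisfy H\"ormander's rank condition.

By H\"ormander's theorem~\cite[Section 22.2]{Hormander}, there is $\delta>0$ such that $\mathsf P^*m\in H^s$ implies $m\in H^{s+\delta}$ for every real $s$. The operator $\mathsf J^*$ preserves each Sobolev space, since the $V_\mu^\dag$ act as diffeomorphisms. The equation $\mathsf P^*m=-\mathsf J^*m$ now shows by iteration that $m$ has a smooth density $p\ge0$.

\emph{Positivity.} After a change of variables, the invariance reads $p(w)=\EQ[\,j_{K_t}(w)\,p([K_t^{\dag-1}w])\,]$, with a continuous weight $j_K>0$. Here $[\cdot]$ is the projective class. Both sides are continuous in $w$. If $p(w)=0$, then $p$ vanishes at $[K^{\dag-1}w]$ for every $K$ in the support of any $K_t$. These points are dense by (C$_\FF$), which contradicts $m\ne0$.

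\emph{The identity.} For $\delta>0$ let
$$
f^{v,Y}_\delta(w)=\delta^{-\beta/2}\,\langle w|Y|w\rangle\,\one\big\{|\langle w,v\rangle|^2\le\delta\,\langle w|Y|w\rangle\big\}.
$$
This function has the required homogeneity, and $f^{v,Y}_\delta(K^\dag w)=f_\delta^{Kv,KYK^\dag}(w)$. Hence
\begin{equation}\label{eq:fdelta}
\EQ\,m\big(f_\delta^{K_tv,K_tYK_t^\dag}\big)=m\big(f_\delta^{v,Y}\big).
\end{equation}
Write a unit vector as $w=\sqrt{1-|z|^2}\,w'+zv/\|v\|$, with $w'\perp v$ and $z\in\FF$. Under the uniform law, $w'$ is uniform and independent of $z$, and $z$ has a positive continuous density near $0$. The substitution $z=\sqrt\delta\,\zeta$ gives
$$
\lim_{\delta\to0}m(f^{v,Y}_\delta)=c_0\,h(v,Y),\qquad m(f_\delta^{v,Y})\le C\|Y\|^\kappa\|v\|^{-\beta},
$$
where $c_0>0$ depends only on $N$ and $\FF$. Since $K_t$ and $K_t^{-1}$ have all moments, dominated convergence in~\eqref{eq:fdelta} proves~\eqref{eq:harmonic}.
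\end{proof}

The function $h$ is locally Lipschitz, and it is homogeneous of degree $-\beta$ in $v$ and $\kappa$ in $Y$. It is superadditive in $Y$ because $\kappa\ge1$. Since $p$ is bounded above and below,
\begin{equation}\label{eq:hsize}
h(v,Y)\asymp\|v\|^{-\beta}\big(\Tr(I-P_v)Y\big)^\kappa .
\end{equation}
For a nonzero $X\ge0$, choose measurably a top eigenvector $v$ with $\|v\|^2=\lambda_{\max}(X)$, its direction being independent of the scale of $X$. Put $\Psi(X)=h(v,X)$. Then $\Psi$ is homogeneous of degree one, and $\Psi(\rho)\asymp u(\rho)^\kappa$ on density matrices.

\begin{lem}\label{lem:Psi}
For $v\ne0$ and $Y\ge0$, one has $|\Psi(vv^\dag+Y)-h(v,Y)|\le C\|v\|^{-2\kappa}(\Tr Y)^{\kappa+1}$.
\end{lem}

\begin{proof}
By homogeneity, take $\|v\|=1$, and let $\delta=\Tr Y$. If $\delta\ge1/4$, both terms are $O(\delta^{\kappa+1})$. Otherwise the top eigenvalue of $X=vv^\dag+Y$ is $1+O(\delta)$, and its eigenvector is $Uv$ for a unitary $U=I+O(\delta)$ over $\FF$. For unit $w\perp v$ we have $\langle Uw|X|Uw\rangle=\langle w|Y|w\rangle+O(\delta^2)$ and $p(Uw)=p(w)+O(\delta)$. Inserting these in~\eqref{eq:h} gives the claim.
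\end{proof}

\section{Imperfect measurements}\label{sec:imperfect}

\subsection{Continuous-time filters}

We consider~\eqref{eq:SME} with
$$
\etab_\nu=1-\eps a_\nu,\qquad\etab_{\mu,\mu}=1-\eps a_\mu,\qquad\etab_{\mu,\mu'}=\eps b_{\mu,\mu'}\quad(\mu\ne\mu'),\qquad\thetab_\mu=\eps\theta_\mu .
$$
The coefficients are fixed and nonnegative, and $b_\mu:=\sum_{\mu'\ne\mu}b_{\mu',\mu}\le a_\mu$. We also allow finitely many unobserved channels:
$$
\Lc_\eps(\rho)=\Lc_0(\rho)+\eps\sum_k\Big(U_k\rho U_k^\dag-\tfrac12\{U_k^\dag U_k,\rho\}\Big).
$$
Our second standing assumption is the following.

\medskip\noindent\textbf{(U)} For each small $\eps>0$ there is a state $\rhob_\eps$ such that $e^{t\Lc_\eps}\rho\to\rhob_\eps$ for every state $\rho$.\medskip

It holds, for instance, when the ideal model is irreducible. By Cramer's rule, $\rhob_\eps$ is a bounded rational function of $\eps$. Hence $\rhob_\eps=\rhob_0+O(\eps)$ for some stationary state $\rhob_0$ of $\Lc_0$.

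We describe the imperfections as a list of \emph{faults}. Fault $j$ applies an operator $L_j$ and makes counter $\mu(j)$ click, where $\mu(j)=0$ means that no counter clicks.
\begin{center}
\begin{tabular}{lll}
fault & $L_j$ & $\mu(j)$\\\hline
homodyne loss & $\sqrt{a_\nu}\,V_\nu$ & $0$\\
missed jump & $\sqrt{a_\mu-b_\mu}\,V_\mu$ & $0$\\
decoherence & $U_k$ & $0$\\
dark count & $\sqrt{\theta_\mu}\,I$ & $\mu$\\
cross-talk & $\sqrt{b_{\mu,\mu'}}\,V_{\mu'}$ & $\mu$
\end{tabular}
\end{center}
We set $V_0=I$ and $N_0(t)=t$.

The linear form of~\eqref{eq:SME} is
$$
dX_t=\Lc_\eps(X_t)\,dt+\sum_\nu\sqrt{\etab_\nu}\,(V_\nu X_t+X_tV_\nu^\dag)\,dy_\nu+\sum_\mu\big(\Jc_\mu(X_{t-})-X_{t-}\big)(dN_\mu-dt).
$$
Write its solution as $X_t=\Phi^\eps_t(\rho)$, where $X_0=\rho$. The physical expectation is $\EE^\eps_\rho f(\rho_t)=\EQ[\Tr X_t\,f(X_t/\Tr X_t)]$. This is continuous in $\rho$ when $f$ is continuous.

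Let $K^\eps_{t,r}$ solve~\eqref{eq:K} with every $V_\xi$ replaced by $\sqrt{1-\eps a_\xi}\,V_\xi$, also inside $G$, and with the additional drift $-\frac\eps2\sum_jL_j^\dag L_j$. It\^o's formula and variation of constants give
\begin{equation}\label{eq:Duhamel}
X_t=K_t^\eps\rho K_t^{\eps\dag}+R_t,\qquad
R_t=\eps\sum_j\int_0^tK^\eps_{t,r}L_jX_{r-}L_j^\dag K^{\eps\dag}_{t,r}\,dN_{\mu(j)}(r)\ge0 .
\end{equation}
We have $\EQ K_t^{\eps\dag}K_t^\eps\le I$. The integrand in~\eqref{eq:Duhamel} does not involve the click at time $r$. So Mecke's formula~\cite{LP} allows us to replace $dN_{\mu(j)}$ by $dr$ under $\EQ$. We obtain
\begin{equation}\label{eq:small}
\EQ\Tr R_t\le C\eps t,\qquad\EQ\|K_t^\eps-K_t\|^2\le C\eps^2(1+t)^2 .
\end{equation}
The second bound follows from Gronwall's lemma for $t\le1$, and then from a telescoping sum over independent unit intervals.

\begin{lem}\label{lem:uniform}
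Assume {\rm(P)}. The following hold for all small $\eps\ge0$, all $t\geq0$ and all states $\rho$.
\begin{enumerate}
\item[(a)] For every real Lipschitz function $f$ there is a Hermitian matrix $\Xi^f_t$, independent of $\rho$, such that $|\EE^\eps_\rho f(\rho_t)-\Tr(\rho\,\Xi_t^f)|\le C\,{\rm Lip}(f)\,e^{-ct}$.
\item[(b)] $\EE^\eps_\rho\,u(\rho_t)\le u(\rho)+C\eps t$.
\item[(c)] $\EE^\eps_\rho\sqrt{u(\rho_t)}\le Ce^{-ct}\sqrt{u(\rho)}+C\sqrt{\eps t}$.
\end{enumerate}
\end{lem}

\begin{proof}
View $\Phi_t^\eps$ as an operator on the Hilbert--Schmidt space, and let $\omega_t(\eps)=\EQ\|\wedge^2\Phi_t^\eps\|^{1/2}$. This function is submultiplicative and bounded in $t$. By~\eqref{eq:small}, it is continuous at $\eps=0$ for fixed $t$. By (P) and H\"older's inequality, $\omega_t(0)=\EQ s_1^{3/2}s_2^{1/2}\to0$. Hence $\omega_t(\eps)\le Ce^{-ct}$ uniformly for small $\eps$. The same argument shows that~\eqref{eq:wedge} holds uniformly for $K^\eps_t$.

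(a) Write $\Phi=\Phi^\eps_t$, and let $\sigma=\Phi(I)/\Tr\Phi(I)$ when $\Phi\ne0$. Positivity gives $\|\Phi\|\le C\Tr\Phi(I)$. Therefore
$$
\|\Phi(\rho)-\sigma\Tr\Phi(\rho)\|\le C\,\frac{\|\wedge^2\Phi\|}{\Tr\Phi(I)}\le C\|\wedge^2\Phi\|^{1/2},
$$
and we may take $\Xi^f_t=\EQ[f(\sigma)\,\Phi^*(I)]$.

(b) Write $\rho=vv^\dag+Y$ with $Y\ge0$ and $\Tr Y=u(\rho)$. By~\eqref{eq:u}, $u(X_t)\le\Tr(K^\eps_tYK_t^{\eps\dag})+\Tr R_t$. Now take expectations.

(c) For $X\ge0$ one has $\Tr\wedge^2X\le u(X)\Tr X\le N\Tr\wedge^2X$. With~\eqref{eq:u} and~\eqref{eq:Duhamel}, this gives
$$
u(X_t)\Tr X_t\le N\|\wedge^2K^\eps_t\|^2\,u(\rho)+2\Tr X_t\,\Tr R_t .
$$
Take square roots, then expectations, and use the Cauchy--Schwarz inequality on the last term. The square root of $1-\Tr\rho^2$ is used in a similar way in~\cite{BAGG}.
\end{proof}

By (a), $\EE^\eps_\rho f(\rho_{s+t})=\Tr(e^{s\Lc_\eps}\rho\;\Xi^f_t)+O(e^{-ct})$. Under (U), the law of $\rho_t$ therefore converges, for small $\eps>0$, to an invariant law $\Pi_\eps$ that does not depend on the initial state. It satisfies
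\begin{equation}\label{eq:stat}
\int f\,d\Pi_\eps=\Tr(\rhob_\eps\,\Xi_t^f)+O\big({\rm Lip}(f)\,e^{-ct}\big).
\end{equation}
For $\eps=0$, start from any mixture of pure states with mean $\rhob_0$. The same argument gives a unique invariant law $\Pi_0$ with mean $\rhob_0$, and this law is carried by the pure states.

\subsection{Accuracy of continuous-time filters}

Consider a fault $j$ that occurs in the pure state $\psi$. The true state and the guess of the ideal filter become
$$
\phi=\frac{L_j\psi}{\|L_j\psi\|},\qquad\chi=\frac{V_{\mu(j)}\psi}{\|L_j\psi\|}.
$$
Define a finite measure on the triples formed by $\psi$, $j$ and the subsequent ideal record:
$$
\MM=\int\Pi_0(d\psi)\sum_j\|L_j\psi\|^2\;\PP_\phi .
$$
The variables $F_t$, $r_t$, $F_\infty$ and $D$ are those of Proposition~\ref{pr:recovery} for the pair $(\phi,\chi)$. We set
$$
A=\MM\Big[\frac{1-F_\infty}{D}\,\one\{F_\infty<1\}\Big],\qquad B=\int_0^\infty\MM[1-F_t]\,dt,\qquad\Ec(\eps)=\int u\,d\Pi_\eps .
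$$
Proposition~\ref{pr:recovery}(ii) shows that $A<\infty$.

\begin{thm}\label{thm:log}
Under {\rm(P)} and {\rm(U)}, $\ \Ec(\eps)=(A+o(1))\,\eps\log(1/\eps)$ as $\eps\to0$.
\end{thm}

\begin{thm}\label{thm:lin}
Assume {\rm(P)} and {\rm(U)}. Assume also that $\MM(\chi_t=0)=0$ for all $t$, which holds if the $V_\mu$ are invertible. Then $\Ec(\eps)/\eps\to B\in[0,\infty]$. If there is no locked pair, then $B<\infty$. This is the case when $m_P=0$ and the model is irreducible.
\end{thm}

\begin{thm}\label{thm:tail}
Assume {\rm(P)} and {\rm(U)}, and let $\eps>0$ be small.
\begin{enumerate}
\item[(i)] For all $x>0$, $\ \Pi_\eps(u>x)\le C\eps/x$.
\item[(ii)] Assume in addition {\rm(C$_\FF$)}, that the $U_k$ have entries in $\FF$, and that some $L_j$ is not a scalar multiple of $V_{\mu(j)}$. Let $\kappa=3/2$ if $\FF=\RR$ and $\kappa=2$ if $\FF=\CC$. There are constants $c,C,x_0>0$ such that
$$
c\,(\eps/x)^\kappa\le\Pi_\eps(u>x)\le C\,(\eps/x)^\kappa\qquad\text{for }\eps\le x\le x_0 .
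$$
\end{enumerate}
\end{thm}

In case (ii), integrating over $x$ gives
$$
\int u^s\,d\Pi_\eps\asymp\begin{cases}\eps^s&\text{if }0<s<\kappa,\\ \eps^\kappa\log(1/\eps)&\text{if }s=\kappa,\\ \eps^\kappa&\text{if }s>\kappa.\end{cases}
$$
The logarithm of Theorem~\ref{thm:log} thus moves from the first moment to the moment of order $\kappa$. When $A>0$, no exponent larger than $1$ is possible in (i), since it would give $\Ec(\eps)=O(\eps)$.

\begin{rk}[Non-demolition measurements]
Assume (P) and (U), and let $H$ and the $V_\xi$ be diagonal in a basis $(e_i)$, with invertible $V_\mu$. Then $\Pi_0=\sum_i\langle e_i|\rhob_0|e_i\rangle\,\delta_{e_i}$. After a fault in the state $e_i$, the true state converges to some $e_k$, and $F_\infty=\one\{k=i\}$. The exponent $D$ is the relative entropy rate of the records, as in~\cite{BP}. With $\lambda_{\mu,i}=|(V_\mu)_{ii}|^2$, it equals
$$
D_{ki}=2\sum_\nu\big({\rm Re}\,(V_\nu)_{kk}-{\rm Re}\,(V_\nu)_{ii}\big)^2+\sum_\mu\Big(\lambda_{\mu,k}\log\frac{\lambda_{\mu,k}}{\lambda_{\mu,i}}-\lambda_{\mu,k}+\lambda_{\mu,i}\Big).
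$$
Theorem~\ref{thm:log} gives $A=\sum_{i\ne k}\langle e_i|\rhob_0|e_i\rangle\sum_l|\langle e_k|U_l|e_i\rangle|^2/D_{ki}$, which has the form found in~\cite{KZ}.
\end{rk}

\begin{rk}[A driven qubit]
Take $V=\sqrt\gamma\,\sigma_z$, detected with efficiency $1-\eps$, and $H=\frac12(\Omega\sigma_y+\Delta\sigma_z)$ with $\Omega\ne0$. The mean error is $(B+o(1))\eps$ with $B<\infty$. The group $e^{-iHt}$ is periodic, so the closed semigroup in (C$_\FF$) is the group whose Lie algebra is generated by $iH$ and $\sigma_z$. This algebra is $\mathfrak{sl}(2,\RR)$ if $\Delta=0$, and $\mathfrak{sl}(2,\CC)$ otherwise. The exponent is therefore $3/2$ on resonance and $2$ for every fixed nonzero detuning.
\end{rk}

\subsection{Proof of Theorems~\ref{thm:log} and~\ref{thm:lin}}

\subsubsection{Reduction to one fault}

Let $\ell=\log(1/\eps)$ and $T=\lceil2\ell/c\rceil$, where $c$ is small enough to serve both in~\eqref{eq:wedge} and in Lemma~\ref{lem:uniform}. Then $e^{-cT}\le\eps^2$. Let $\Ef$ denote expectation when $\psi$ has law $\Pi_0$ and the record independently has law $\mathbb Q$.

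We label a fault by $\alpha=(r,j)$, with $0<r\le T$. Let $\nn(d\alpha)$ be the random measure equal to $dN_{\mu(j)}(r)$ on the $j$-th copy of $(0,T]$. Put
$$
z=K_T\psi,\qquad z_\alpha=K_{T,r}L_jK_{r-}\psi,\qquad Z=\int z_\alpha z_\alpha^\dag\,\nn(d\alpha),\qquad\Gc_\eps(T)=\Ef\,u(zz^\dag+\eps Z).
$$
For $\nn$-almost every $\alpha$ we have $z=K_{T,r}V_{\mu(j)}K_{r-}\psi$. Let $f\ge0$ be invariant under a common rescaling of its two vector arguments. Mecke's formula and the invariance of $\Pi_0$ give
\begin{equation}\label{eq:Palm}
\Ef\int\|z_\alpha\|^2f(z_\alpha,z)\,\nn(d\alpha)=\int_0^T\MM[f(\phi_t,\chi_t)]\,dt .
\end{equation}
In particular, $\Gc_\eps(T)\le\eps\,\Ef\Tr Z\le C\eps T$. We write $F_\alpha$ for the fidelity of $z_\alpha$ and $z$, with $F_\alpha=1$ if $z=0$.

\begin{lem}\label{lem:reduction}
$\Ec(\eps)=\Gc_\eps(T)+O\big((\eps T)^{3/2}\big)$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:uniform}(a) and (b) to pure states. They give $\|\Xi_T^u\|\le C\eps T$. By~\eqref{eq:stat} and $\rhob_\eps=\rhob_0+O(\eps)$,
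$$
\Ec(\eps)=\Tr(\rhob_0\,\Xi^u_T)+O(\eps^2T)=\Ef\,u\big(\Phi^\eps_T(\psi\psi^\dag)\big)+O(\eps^2T).
$$
Iterate~\eqref{eq:Duhamel} once. We obtain $\Phi_T^\eps(\psi\psi^\dag)=z^\eps z^{\eps\dag}+\eps Z^\eps+R'$, where $z^\eps$ and $Z^\eps$ are defined with $K^\eps$ in place of $K$. The remainder satisfies $R'\ge0$ and $\Ef\Tr R'\le C\eps^2T^2$. By~\eqref{eq:u}, it can be dropped at the cost $O(\eps^2T^2)$.

Next, $zz^\dag+\eps Z=MM^\dag$, where $M:\CC\oplus L^2(\nn)\to\CC^N$ has the columns $z$ and $\sqrt\eps\,z_\alpha$. Define $M^\eps$ in the same way. The number $\sqrt{u(MM^\dag)}$ is the Hilbert--Schmidt distance from $M$ to the operators of rank at most one. It is therefore $1$-Lipschitz in $M$. By~\eqref{eq:small} and Mecke's formula,
$$
\Ef\|M^\eps-M\|_{\rm HS}^2\le C\eps^2T^2(1+\eps T).
$$
So the square roots of $\Ef\,u(M^\eps M^{\eps\dag})$ and $\Gc_\eps(T)$ differ by $O(\eps T)$. Since $\Gc_\eps(T)\le C\eps T$, the lemma follows.
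\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lin}}

On $\{z\ne0\}$, choosing $P=P_z$ in the definition of $u$ gives
\begin{equation}\label{eq:Pz}
u(zz^\dag+\eps Z)\le\eps\Tr\big((I-P_z)Z\big)=\eps\int\|z_\alpha\|^2(1-F_\alpha)\,\nn(d\alpha).
\end{equation}
By~\eqref{eq:Palm} and the hypothesis, $Z=0$ almost surely on $\{z=0\}$. Hence $\Gc_\eps(T)\le\eps B$.

For the converse, fix $t_0$ and discard the faults with $r\le T-t_0$. This decreases $u$. By homogeneity and the invariance of $\Pi_0$, we get $\Gc_\eps(T)\ge\Gc_\eps(t_0)$. For the fixed horizon $t_0$, first order perturbation theory gives $\eps^{-1}u(zz^\dag+\eps Z)\to\Tr((I-P_z)Z)$ on $\{z\ne0\}$. Fatou's lemma and~\eqref{eq:Palm} yield
$$
\liminf_{\eps\to0}\Gc_\eps(T)/\eps\ge\int_0^{t_0}\MM[1-F_t]\,dt .
$$
Let $t_0\to\infty$ and apply Lemma~\ref{lem:reduction}. The statements on the finiteness of $B$ follow from Proposition~\ref{pr:recovery}(iii) and (iv).\qed

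\subsubsection{Proof of Theorem~\ref{thm:log}}

For $0<\vartheta\le2$ let
$$
J(\vartheta)=\int_0^T\MM\big[(1-F_t)\,\one\{r_t>\eps^\vartheta\}\big]\,dt .
$$
Substitute $t=s\ell$. For almost every $s$, Proposition~\ref{pr:recovery} shows that the integrand converges to $\MM[(1-F_\infty)\one\{sD<\vartheta\}]$. The variable $s$ ranges up to $T/\ell\to2/c$, and $\vartheta/D\le2/c$ on $\{F_\infty<1\}$. By dominated convergence,
\begin{equation}\label{eq:J}
J(\vartheta)/\ell\to\vartheta A .
\end{equation}
Fix $\delta\in(0,1)$. We shall prove that
\begin{equation}\label{eq:sandwich}
J(1-\delta)-o(\ell)\le\Gc_\eps(T)/\eps\le J(1+\delta)+o(\ell).
\end{equation}
With~\eqref{eq:J} and Lemma~\ref{lem:reduction}, the theorem then follows by letting $\delta\to0$.

\emph{Lower bound.} Let $P$ be a top eigenprojector of $zz^\dag+\eps Z$. Then
$$
u(zz^\dag+\eps Z)\ge\eps\int\|(I-P)z_\alpha\|^2\,\nn(d\alpha).
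$$
Consider a label $\alpha$ such that $\|z\|^2>\eps^{1-\delta}\|z_\alpha\|^2$ and $\Tr Z\le T^2\|z_\alpha\|^2$. Then $\eps\Tr Z\le\eps^\delta T^2\|z\|^2$, so that $\|P-P_z\|\le C\eps^\delta T^2$. Hence
$$
\|(I-P)z_\alpha\|^2\ge\|z_\alpha\|^2\big(1-F_\alpha-C\eps^\delta T^2\big).
$$
The labels that violate the second condition have small total weight. Writing $|\nn|$ for the mass of $\nn$,
$$
\Ef\int\|z_\alpha\|^2\,\one\{\Tr Z>T^2\|z_\alpha\|^2\}\,\nn(d\alpha)\le T^{-2}\,\Ef\big[|\nn|\Tr Z\big]\le C .
$$
For the last step, note that $|\nn|\le C(T+\sum_\mu N_\mu(T))$ and that the physical click rates are bounded, before and after a fault. Mecke's formula then gives $\Ef[|\nn|\Tr Z]\le CT^2$. By~\eqref{eq:Palm}, we conclude that $\Gc_\eps(T)/\eps\ge J(1-\delta)-C-C\eps^\delta T^3$.

\emph{Upper bound.} Let $n=\lceil\sqrt T\rceil$. Split $Z=Z'+Z''$, where $Z'$ collects the faults with $r\le T-n$. Then $\Ef\Tr Z''\le Cn$. Moreover $Z'=K_{T,T-n}\widetilde ZK_{T,T-n}^\dag$, where $\widetilde Z$ is independent of $K_{T,T-n}$ and $\Ef\Tr\widetilde Z\le CT$. Since $u(KYK^\dag)\le s_2(K)^2\Tr Y$, inequality~\eqref{eq:wedge} gives $\Ef\,u(Z')\le CTe^{-cn}\to0$.

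By~\eqref{eq:u}, $u(zz^\dag+\eps Z')\le\|z\|^2+\eps u(Z')$. Combining this with~\eqref{eq:Pz}, we get in all cases
$$
u(zz^\dag+\eps Z)\le\eps\Tr Z''+\eps u(Z')+\min\Big\{\|z\|^2,\ \eps\int\|z_\alpha\|^2(1-F_\alpha)\,\nn(d\alpha)\Big\}.
$$
If some label satisfies $\|z\|^2\le\eps^{1+\delta}\|z_\alpha\|^2$, we bound the minimum by $\eps^{1+\delta}\sup_\alpha\|z_\alpha\|^2$. Otherwise the integral can be restricted to the labels with $\|z\|^2>\eps^{1+\delta}\|z_\alpha\|^2$. By~\eqref{eq:Palm}, the expectation of the minimum is thus at most
$$
\eps J(1+\delta)+\eps^{1+\delta}\,\Ef\sup_\alpha\|z_\alpha\|^2 .
$$
For $k<r\le k+1$,
$$
\|z_\alpha\|\le C\,\|K_{T,k+1}\|\,\sup_{k\le s\le t\le k+1}\|K_{t,s}\|^2\;\|K_k\psi\| .
$$
The three factors are independent and have bounded second moments, by~\eqref{eq:moments}. Summing over $k$ gives $\Ef\sup_\alpha\|z_\alpha\|^2\le CT$. This proves~\eqref{eq:sandwich}.\qed

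\subsection{Proof of Theorem~\ref{thm:tail}}

For part (i) we take $\kappa=1$ and $\Psi=u$. For part (ii) we take $\Psi$ as in Lemma~\ref{lem:Psi}. When $\FF=\RR$, real states remain real, so $\Pi_\eps$ is carried by real matrices. In all cases $\Psi\asymp u^\kappa$. Put
$$
\Delta_t(\rho)=\EE^\eps_\rho\Psi(\rho_t)-\Psi(\rho).
$$
We use the invariance of $\Pi_\eps$ on the test functions $\min(\Psi,a)$:
\begin{equation}\label{eq:balance}
\int\Big(\EE^\eps_\rho\min(\Psi(\rho_t),a)-\min(\Psi(\rho),a)\Big)\,\Pi_\eps(d\rho)=0 .
\end{equation}

\subsubsection{A flux inequality and the proof of (i)}

By Lemma~\ref{lem:uniform}(c) and Markov's inequality, we can fix $t$, and then a constant $k_0$, with the following property. If $a\ge k_0\eps^\kappa$ and $\Psi(\rho)\le2a$, then $\Psi(\rho_t)\le a/2$ with probability at least $1/2$.

For such $a$, the integrand in~\eqref{eq:balance} is at most $\Delta_t$ on $\{\Psi\le a\}$. It is at most $-a/4$ on $\{a<\Psi\le2a\}$, and it is nonpositive elsewhere. Hence
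\begin{equation}\label{eq:flux}
a\,\Pi_\eps(a<\Psi\le2a)\le4\int_{\Psi\le a}\Delta_t\,d\Pi_\eps\qquad(a\ge k_0\eps^\kappa).
\end{equation}
For $\Psi=u$, Lemma~\ref{lem:uniform}(b) gives $\Delta_t\le C\eps$. Summing~\eqref{eq:flux} over $a=2^nx$ proves (i) for $x\ge k_0\eps$. For smaller $x$ the bound is trivial.

\subsubsection{The drift of $\Psi$}

From now on the hypotheses of (ii) are in force.

\begin{lem}\label{lem:drift}
For every fixed $t$ that is large enough, there are constants $c_t,C_t>0$ such that, with $\delta=u(\rho)+\eps$,
$$
c_t\eps^\kappa-C_t\delta^{\kappa+1}\le\Delta_t(\rho)\le C_t\big(\eps\delta^{\kappa-1}+\delta^{\kappa+1}\big),\qquad\EE^\eps_\rho\Psi(\rho_t)^2\le C_t\delta^{2\kappa}.
$$
\end{lem}

\begin{proof}
Write $\rho=vv^\dag+Y$, where $v$ is the top eigenvector used to define $\Psi$. Then $\|v\|^2\ge1/N$, $\Tr Y=u(\rho)$ and $\Psi(\rho)=h(v,Y)$.

In this proof, $O(\cdot)$ denotes a bound in every $L^s(\mathbb Q)$, $s<\infty$, uniformly on $[0,t]$. Since the $V_\mu$ are invertible, $K^\eps$ and $(K^\eps)^{-1}$ are $O(1)$, and $K^\eps-K=O(\eps)$. By~\eqref{eq:Duhamel}, $X_r=K_rvv^\dag K_r^\dag+O(\delta)$ for $r\le t$. Inserting this in $R_t$ gives
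$$
X_t=(K_t^\eps v)(K_t^\eps v)^\dag+Y',\qquad0\le Y'=K_tYK_t^\dag+\eps Z_t(v)+O(\eps\delta).
$$
Here $Z_t(v)$ is the matrix $Z$ of the previous subsection, with horizon $t$ and initial vector $v$. In particular $u(\rho_t)\le\Tr Y'/\|K^\eps_tv\|^2=O(\delta)$, which gives the second moment bound.

By homogeneity, $\EE^\eps_\rho\Psi(\rho_t)=\EQ\Psi(X_t)$. Lemma~\ref{lem:Psi}, and the Lipschitz property and homogeneity of $h$, give
$$
\Psi(X_t)=h\big(K_tv,\,K_tYK_t^\dag+\eps Z_t(v)\big)+O(\delta^{\kappa+1}).
$$
The first term on the right is at most $h(K_tv,K_tYK_t^\dag)+O(\eps\delta^{\kappa-1})$. By superadditivity, it is at least $h(K_tv,K_tYK_t^\dag)+\eps^\kappa h(K_tv,Z_t(v))$. Proposition~\ref{pr:harmonic} gives $\EQ h(K_tv,K_tYK_t^\dag)=\Psi(\rho)$.

It remains to bound $\EQ h(K_tv,Z_t(v))$ from below, uniformly over unit vectors $v$. By~\eqref{eq:hsize} and invertibility, $h(K_tv,Z_t(v))>0$ exactly when $L_jK_{r-}v$ is not collinear with $V_{\mu(j)}K_{r-}v$ for a set of labels of positive $\nn$-measure. For some $j$, the vectors $w$ for which $L_jw$ is not collinear with $V_{\mu(j)}w$ form a nonempty open cone. By (C$_\FF$) and the support theorem, $K_rv$ spends a positive time in this cone with positive probability.

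So for each $v$ the expectation is positive for all large $t$. It is continuous in $v$, and the set of $v$ where it is positive increases with $t$. Compactness concludes the proof.
\end{proof}

\subsubsection{Upper bound in (ii)}

Fix $t$ large enough for both~\eqref{eq:flux} and Lemma~\ref{lem:drift}. Then
\begin{equation}\label{eq:driftup}
\Delta_t\le C\big(\eps^\kappa+\eps\Psi^{1-1/\kappa}+\Psi^{1+1/\kappa}\big).
\end{equation}
For $a_0>0$ let $m_*=\sup_{0<a\le a_0}a\,\Pi_\eps(a<\Psi\le2a)$, which is finite. Let $a\le a_0$ and $k\ge1$. Decomposing into dyadic intervals, we get
\begin{equation}\label{eq:dyadic}
\int_{\Psi\le a}\Psi^{1+1/\kappa}d\Pi_\eps\le Cm_*a^{1/\kappa},\qquad
\eps\int_{\Psi\le a}\Psi^{1-1/\kappa}d\Pi_\eps\le k\eps^\kappa+Cm_*k^{-1/\kappa}.
\end{equation}
In the second bound, the region $\{\Psi\le k\eps^\kappa\}$ is treated separately. We use~\eqref{eq:flux} for $a\ge k_0\eps^\kappa$, and the trivial bound for smaller $a$. This gives
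$$
m_*\le C(k_0+k)\eps^\kappa+Cm_*\big(a_0^{1/\kappa}+k^{-1/\kappa}\big),
$$
with $C$ independent of $a_0$ and $k$. Fixing $a_0$ small and $k$ large, we obtain $m_*\le C\eps^\kappa$.

By Lemma~\ref{lem:uniform}(c), there is now a time $t'\ge t$ such that, for small $\eps$ and from every state, $\Psi(\rho_{t'})\le a_0/2$ with probability at least $1/2$. Apply~\eqref{eq:balance} with $t'$ and $a_0$, then~\eqref{eq:driftup} for $t'$, then~\eqref{eq:dyadic}. We get
$$
a_0\,\Pi_\eps(\Psi>a_0)\le4\int_{\Psi\le a_0}\Delta_{t'}\,d\Pi_\eps\le C\eps^\kappa .
$$
Adding the dyadic intervals below $a_0$, and using that $\Psi$ is bounded, we conclude that
\begin{equation}\label{eq:upper}
\Pi_\eps(\Psi>a)\le C\eps^\kappa/a\qquad\text{for all }a>0 .
\end{equation}
Since $\Psi\asymp u^\kappa$, this is the upper bound.

\subsubsection{Lower bound in (ii)}

Insert the inequality $\min(\Psi,a)\ge\Psi-\Psi^2/a$ in~\eqref{eq:balance} on the set $\{\Psi(\rho)\le a\}$. Elsewhere, bound the integrand below by $-a$. With Lemma~\ref{lem:drift}, this gives
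\begin{equation}\label{eq:lowerflux}
\int_{\Psi\le a}\Delta_t\,d\Pi_\eps\le a\,\Pi_\eps(\Psi>a)+\frac Ca\int_{\Psi\le a}\big(\Psi^2+\eps^{2\kappa}\big)\,d\Pi_\eps .
\end{equation}
Let $k_1\eps^\kappa\le a\le a_1$, where $a_1\le a_0$. By Lemma~\ref{lem:drift}, \eqref{eq:dyadic} and~\eqref{eq:upper}, the left side is at least
$$
\eps^\kappa\big(c_t-C/k_1-C\eps-Ca_1^{1/\kappa}\big).
$$
For $\vartheta\in(0,1)$, inequality~\eqref{eq:upper} gives $\int_{\Psi\le\vartheta a}\Psi^2d\Pi_\eps\le C\vartheta a\,\eps^\kappa$. So the right side of~\eqref{eq:lowerflux} is at most
$$
Ca\,\Pi_\eps(\Psi>\vartheta a)+C\big(\vartheta+1/k_1\big)\eps^\kappa .
$$
Fix $k_1$ large, and $a_1$ and $\vartheta$ small. For small $\eps$ we obtain $\Pi_\eps(\Psi>\vartheta a)\ge c\,\eps^\kappa/a$. Since $\Psi\asymp u^\kappa$, this proves the lower bound for $k_2\eps\le x\le x_0$, with suitable constants $k_2$ and $x_0$. For $\eps\le x\le k_2\eps$ it follows by monotonicity, after decreasing $c$.\qed

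\section{Conclusion}\label{sec:conclusion}

For purifying finite-dimensional systems with an attracting stationary state, the fidelity submartingale of~\cite{APR} also determines the cost of small imperfections. Its limit gives the coefficient of $\eps\log(1/\eps)$. When the ideal filter never meets a record of zero likelihood, the time integral of $1-F_t$ gives the coefficient of $\eps$. For controllable models with invertible jump operators, large errors obey a power law whose exponent depends only on whether the model is real or complex.

Some questions are left open. If $A=0$ and $B=\infty$, Theorems~\ref{thm:log} and~\ref{thm:lin} only place $\Ec(\eps)$ strictly between the two scales, and we do not know whether this case occurs. Theorem~\ref{thm:tail}(ii) does not cover singular jump operators, pure counting, or dynamics confined to another subgroup of $GL(N,\CC)$. The proof of Proposition~\ref{pr:harmonic} suggests that the exponent should then be one plus half the codimension of the hyperplane sections of the measure $m$, when this codimension is well defined. Can this be proved, and which exponents arise in this way?

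\end{document}
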